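# Minimizing Submodular Functions on Products of Lattices via Additions and Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic, fully combinatorial algorithm that minimizes a submodular function, given by an evaluation oracle, on a direct product of arbitrary finite lattices. It handles function values only by addition, subtraction and comparison, and it calls neither the ellipsoid method nor a linear programming routine. The number of steps is bounded by a polynomial, of high degree, in the total size of the factors. The algorithms of Fujishige, Király, Makino, Takazawa and Tanigawa for diamonds and of Mizutani for modular lattices both rely on the ellipsoid method. For rational-valued functions on $n$ diamonds we also give a combinatorial algorithm, using ordinary arithmetic, whose running time is polynomial in $n$ and linear in the total size of the diamonds. Given an additional oracle that searches a single diamond, it applies to infinite diamonds as well.

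## 1 Introduction

A function $f$ on the subsets of a finite set is **submodular** if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y$. Algorithms that minimize such a function through an evaluation oracle came in three stages. Grötschel, Lovász and Schrijver [8] obtained polynomial time from the ellipsoid method. Schrijver [18] and Iwata, Fleischer and Fujishige [11] found combinatorial strongly polynomial algorithms. Iwata [10] then gave a **fully combinatorial** algorithm, which needs only additions, subtractions, comparisons and oracle calls. Faster algorithms of this last kind appear in [12, 13].

The definition extends to any lattice $L$: we require $f(x)+f(y)\ge f(x\wedge y)+f(x\vee y)$ for all $x,y\in L$. We consider direct products $L=L_1\times\dots\times L_n$ and put $m=\sum_i|L_i|$. Minimization on modular lattices was raised as a question in [11], and product lattices arise in the classification of Max-CSP [4]. Explicit sums of submodular functions of bounded arity can be minimized by linear programming [19].

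In the oracle model, distributive lattices reduce to set functions [11, 18]. Krokhin and Larose [14] extended this reduction to some non-distributive lattices, including the pentagon. A basic case outside their result is the **diamond**, which consists of a bottom, a top, and pairwise incomparable **middle elements**. For products of finite diamonds, Kuivinen [15] gave a pseudo-polynomial algorithm. Fujishige, Király, Makino, Takazawa and Tanigawa [7] achieved time polynomial in $m$ and $\log\max|f|$ for integer-valued $f$. Recently Mizutani [16] obtained a strongly polynomial algorithm for products of finite modular lattices.

All three algorithms use the ellipsoid method. In [7] an associated linear program is solved combinatorially, but the ellipsoid method is needed to pass from that program to minimization. To our knowledge, no combinatorial polynomial-time minimization algorithm was known even for powers of the five-element diamond. Our main result supplies a fully combinatorial one for all products of finite lattices.

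**Theorem 1.** *Let $L_1,\dots,L_n$ be explicitly given finite lattices of total size $m$. Let $f$ be a submodular function on their product, with values in a totally ordered abelian group, given by an evaluation oracle. A deterministic fully combinatorial algorithm finds a minimizer of $f$ in a number of steps polynomial in $m$.*

The algorithm is built from dynamic programming, topological sorting, the greedy algorithm, and updates of integer vectors. For a non-modular factor it also applies Gaussian elimination to submatrices of a $\{0,\pm1\}$-matrix that depends only on that factor. For modular factors it solves no linear equations. For diamonds, all its auxiliary integers are bounded by a polynomial in $m$. The degree of the running time bound is large, and we do not claim that this algorithm is faster than that of [16].

The same method removes the restriction to finite diamonds in [7]. Write $x[i\leftarrow v]$ for $x$ with its $i$-th coordinate replaced by $v$, and write $0_i,1_i$ for the bottom and top of $L_i$. Given $x$ and $i$, a **line oracle** returns a middle element $a\in L_i$ with
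$$2f(x[i\leftarrow a])<f(x[i\leftarrow 0_i])+f(x[i\leftarrow 1_i]),$$
or reports that there is none. By submodularity there is at most one such $a$.

**Theorem 2.** *Let $f$ be a rational-valued submodular function on a product of $n$ diamonds of arbitrary cardinalities, given by an evaluation oracle and a line oracle. Then $f$ attains its minimum. A minimizer can be found deterministically with $O(n^9)$ runs of Schrijver's algorithm on ground sets of size at most $2n$, $O(n^{11})$ further oracle calls, and $\mathrm{poly}(n)$ further operations. For finite diamonds the evaluation oracle alone suffices, with $O(n^{10}m)+\mathrm{poly}(n)$ evaluations and arithmetic operations.*

Here lattice elements are stored and tested for equality at unit cost. The dependence on $m$ cannot be sublinear, and evaluations alone cannot handle infinite diamonds. To see this, take one diamond with value $0$ at the bottom and top, value $-1$ at one hidden middle element, and value $1$ elsewhere.

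Several ingredients come from earlier work. Our lower bounds on $f$ are variants of the greedy vectors of Edmonds [6], Kuivinen [15] and Mizutani [16]. As in [16], we keep the best point evaluated so far and refute the existence of a better one. Lemma 6 extends Mizutani's choice of a chain to non-modular lattices, following the pattern of Harder–Narasimhan filtrations [9]. Our vector updates are steps of the relaxation, or perceptron, method [1, 17]. Chubanov [3] used relaxation methods to fix binary variables, and deductions about pairs of variables underlie the strongly polynomial algorithms in [5, 11, 13]. The new element is a way of combining many relaxation sequences, one for each hypothesis about one or two coordinates of the minimizer, so that each update makes progress independent of the values of $f$.

Section 2 fixes the model and proves the greedy inequality. Section 3 solves an auxiliary game that takes the place of the ellipsoid method. Theorem 1 is proved in Section 4 and Theorem 2 in Section 5.

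## 2 Problem Setting

We assume $|L_i|\ge2$ for all $i\in[n]=\{1,\dots,n\}$. The bottom of $L$ is $\mathbf 0$. We write $\chi_h$ for a unit vector and $\|\cdot\|$ for the Euclidean norm.

Let $\Gamma$ be the group containing the values of $f$. A fully combinatorial algorithm may add, subtract and compare elements of $\Gamma$. All its other data are integers of bit length polynomial in $m$, whose arithmetic also reduces to polynomially many additions, subtractions and comparisons.

We use formal fractions $\gamma/k$ with $\gamma\in\Gamma$ and $k$ a positive integer. They form an ordered $\mathbb Q$-vector space $\Gamma_{\mathbb Q}$. Multiplication by an integer is done by repeated doubling, so rational combinations with coefficients of polynomial bit length can be formed and compared. For $\kappa>0$, $|z|\le\kappa$ and a positive integer $K$, the symbol $\lfloor Kz/\kappa\rfloor$ denotes the largest integer $r$ with $r\kappa\le Kz$. It lies in $[-K,K]$ and is found by comparisons.

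A **step** of $L_i$ is a pair $e=(a,b)$ with $a<b$, not necessarily a covering pair. For a function $g$ on $L_i$ put
$$\Delta_e g=g(b)-g(a),\qquad d_{e,g}(v)=g(v\wedge b)-g(v\wedge a)\quad(v\in L_i).$$
If $g$ is submodular, the inequality for $v\wedge b$ and $a$ gives
$$d_{e,g}(v)\ge g((v\wedge b)\vee a)-g(a).\tag{1}$$

Choose a chain from $0_i$ to $1_i$ in each factor, and view it as a sequence of steps. A **schedule** is an interleaving $e_1,\dots,e_J$ of these $n$ sequences. Let $i_j$ be the index of the factor containing $e_j$. Performing the steps in turn gives points $\mathbf 0=y^0<y^1<\dots<y^J$ of $L$. The **line function** of $e_j$ is $g_j(v)=f(y^j[i_j\leftarrow v])$. It is submodular, and $\Delta_{e_j}g_j=f(y^j)-f(y^{j-1})$.

**Proposition 3.** *For every schedule and every $x\in L$,*
$$f(x)-f(\mathbf 0)\ge\sum_{j=1}^J d_{e_j,g_j}(x_{i_j}).$$

*Proof.* Let $e_j=(a,b)$ and $i=i_j$. The points $x\wedge y^j$ and $y^j[i\leftarrow x_i\wedge a]$ have meet $x\wedge y^{j-1}$ and join $y^j[i\leftarrow x_i\wedge b]$. Hence $f(x\wedge y^j)-f(x\wedge y^{j-1})\ge d_{e_j,g_j}(x_i)$. Sum over $j$. □

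This proof does not require the factors to be finite.

## 3 The Elimination Game

### 3.1 Rules of the game

A set $A$ of $H$ elements is partitioned into nonempty **sites**. A **choice** is a vector $\xi\in\{0,1\}^A$ with exactly one entry $1$ in each site. A **form** at a site is a vector in $\mathbb Q^A$ that vanishes outside that site. There are $T\ge1$ **tests**. Each test is attached to a site and has a **record** of forms at that site, initially empty.

A player and a responder play rounds of the following kind.

1. The player announces $u\in\mathbb Z_{\ge0}^A$. A test is **closed** if its record contains a form $\ell$ with $\ell\cdot u<0$, and **open** otherwise. For each closed test the player names one such form as its **witness**.
2. The responder returns a finite list of terms $\theta_k\ell_k$. The coefficients $\theta_k$ are positive elements of an ordered $\mathbb Q$-vector space, which may depend on the round. Each form $\ell_k$ is either the negative of a witness or is assigned to an open test at its site.
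3. Each assigned form is added to the record of its test.

A response is **sound** for $\xi$ if $\sum_k\theta_k\,\ell_k\cdot\xi\le0$, with strict inequality required when no witness is used. A choice **survives** as long as all responses have been sound for it.

**Theorem 4.** *The player has a deterministic strategy that stops after $O(T^4H^{13})$ rounds, at which time no choice survives. The strategy is fully combinatorial in the coefficients $\theta_k$. Its work is polynomial in $H$, $T$ and the total encoding length of the returned forms.*

### 3.2 Proof idea

The rules are modelled on set functions. Order the ground set as $1,\dots,n$ and let $Y_j=\{1,\dots,j\}$. For a set $X$ with incidence vector $x$, put $x_0=1$ and $x_{n+1}=0$. With $\hat f=\min_jf(Y_j)$, the greedy inequality reads
$$f(X)-\hat f\ge\sum_{j=0}^n\bigl(f(Y_j)-\hat f\bigr)(x_j-x_{j+1}).$$
Each summand involves at most two coordinates and is nonnegative at any point of $[0,1]^n$ with decreasing coordinates. The sum is negative at every set with value below $\hat f$.

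A relaxation step needs a margin relative to the size of the coefficients, and a large coefficient on an almost tied pair destroys this margin. We therefore keep one estimate of $\xi$ for each hypothesis $\xi(h)=1$, and announce a weighted sum of the estimates. A form that vanishes on all remaining hypotheses can be ignored. Any other form can be moved away from zero by changing one weight. Once all returned forms are far from zero, some estimate can be improved. An estimate that is improved too often has a false hypothesis.

### 3.3 A proof of Theorem 4

The first lemma controls the changes of weights. Its use of a quadratic potential to choose signs is in the spirit of Bang's argument for the plank problem [2].

**Lemma 5.** *Let $C,N$ be positive integers and $B=17C$. Let $\Psi_0\le\Psi_1\le\cdots$ be convex functions from $[0,2B]^k$ to $[0,CBN]$, and put*
$$\Phi_j(\lambda)=\Psi_j(\lambda)-\tfrac N{16}\|\lambda-B\mathbf 1\|^2.$$
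*Start at $\lambda^0=B\mathbf 1$. The $j$-th **move** takes an index $h$ with*
$$\tfrac12\bigl(\Psi_j(\lambda^{j-1}+\chi_h)+\Psi_j(\lambda^{j-1}-\chi_h)\bigr)\ge\Psi_{j-1}(\lambda^{j-1})+\tfrac N8\tag{2}$$
*and lets $\lambda^j$ maximize $\Phi_j$ among the two points $\lambda^{j-1}\pm\chi_h$. Then every $\lambda^j$ lies in $[1,2B-1]^k$, and there are at most $16CB$ moves.*

*Proof.* The average of $\|\lambda\pm\chi_h-B\mathbf 1\|^2$ is $\|\lambda-B\mathbf 1\|^2+1$. Thus $\Phi_j(\lambda^j)\ge\Phi_{j-1}(\lambda^{j-1})+N/16$, and so $\Phi_j(\lambda^j)\ge jN/16$. By induction $\lambda^j\in[0,2B]^k$, and the upper bound on $\Psi_j$ gives
$$j+\|\lambda^j-B\mathbf 1\|^2\le16CB<B^2.$$
Both assertions follow. □

We also use the standard estimate for a relaxation step, obtained by expanding the square. If $r\cdot\xi\le0$, $r\cdot w\ge\delta$ and $\|r\|^2\le\delta$, then
$$\|w-r-N\xi\|^2\le\|w-N\xi\|^2-\delta.\tag{3}$$

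*Proof of Theorem 4.* Put $C=2TH^2$, $B=17C$, $K=8BH^2$ and $N=K^2$.

The player keeps a set $D\subseteq A$, initially $A$. Each $h\in D$ has a weight $\lambda_h$, initially $B$, and an **estimate** $w^h\in\{0,\dots,N\}^A$, initially $N\chi_h$. The estimate always vanishes outside $D$ and agrees with $N\chi_h$ on the site of $h$. The player stops if some site becomes disjoint from $D$.

For a form $\ell$ let $|\ell|=\max_{a\in D}|\ell(a)|$, and let $\hat\ell=\ell/|\ell|$ when $|\ell|>0$. For a test $q$ define
$$\varphi_q(u)=\max\bigl(\{0\}\cup\{-\hat\ell\cdot u:\ \ell\text{ is recorded for }q,\ |\ell|>0\}\bigr).$$
Put $u(\lambda)=\sum_{h\in D}\lambda_hw^h$ and $\Psi(\lambda)=\sum_q\varphi_q(u(\lambda))$. The function $\Psi$ is convex. On $[0,2B]^D$ it satisfies $0\le\Psi\le T\|u(\lambda)\|_1\le CBN$. While $D$ and the estimates stay fixed, recording forms can only increase $\Psi$.

The player announces $u=u(\lambda)$. For each closed test $q$, the witness is a form attaining $\varphi_q(u)$. Once the response is recorded, terms with $|\ell_k|=0$ are ignored. If no term remains, the player stops. Otherwise there are two cases.

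*Case 1: some remaining form $\ell$ has $\hat\ell\cdot u<N/2$.* Choose $h\in D$ with $|\ell(h)|=|\ell|$. Since $w^h$ agrees with $N\chi_h$ on the site of $\ell$, we have $\hat\ell\cdot w^h=\pm N$.

Suppose $\ell$ was assigned to an open test $q$. Then $\varphi_q(u)$ was $0$ before recording, and now $\varphi_q>N/2$ at one of the points $u\pm w^h$. Suppose instead that $-\ell$ is the witness of $q$. Then $\varphi_q(u)=\hat\ell\cdot u<N/2$, and $\varphi_q\ge\varphi_q(u)+N$ at one of these points.

In both situations the average of the new $\varphi_q$ at $u\pm w^h$ exceeds the old $\varphi_q(u)$ by at least $N/4$. For every other test the corresponding difference is nonnegative, by convexity. Hence (2) holds, and the player makes the move of Lemma 5.

*Case 2: every remaining form has $\hat\ell_k\cdot u\ge N/2$.* Let $z$ equal $\sum_k\theta_k\ell_k$ on $D$ and $0$ elsewhere, and let $\kappa=\sum_k\theta_k|\ell_k|$. Then $|z(a)|\le\kappa$ for all $a$, and $z\cdot u\ge\kappa N/2$. Since $\sum_h\lambda_h\le2BH$, some $h\in D$ has $z\cdot w^h\ge\kappa N/(4BH)$. Put $r=\lfloor Kz/\kappa\rfloor$, coordinatewise. Then
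$$r\cdot w^h\ge\frac{KN}{4BH}-HN=HN,\qquad\|r\|^2\le HK^2=HN.\tag{4}$$

The player **updates** $w^h$: subtract $r$, truncate each entry to $[0,N]$, and restore the entries on the site of $h$. If this was the $N$-th update of $w^h$, then $h$ is deleted from $D$ and coordinate $h$ is set to zero in all other estimates. Finally, all weights are reset to $B$.

There are at most $HN$ updates. By Lemma 5, at most $16CB$ consecutive rounds fall under Case 1. The number of rounds is therefore $O(HNCB)=O(T^4H^{13})$. The coefficients $\theta_k$ are used only in Case 2, through the operations of Section 2.

It remains to prove correctness. We show by induction that every surviving choice $\xi$ has its support in $D$. In Case 2, soundness gives $z\cdot\xi\le0$. Hence $r\cdot\xi\le0$, because we rounded down and $\xi\ge0$.

Suppose $\xi(h)=1$. By (3) and (4), each update of $w^h$ reduces $\|w^h-N\xi\|^2$ by at least $HN$. Truncating, restoring the site of $h$, and clearing deleted coordinates do not increase this quantity. It is initially less than $HN^2$, so $w^h$ cannot be updated $N$ times. Thus $h$ is never deleted while $\xi$ survives.

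Consequently no choice survives if a site is disjoint from $D$. Suppose the player stops because all returned forms vanish on $D$. No witness was used, since a witness has nonzero product with $u$. The required strict inequality then fails for every choice supported in $D$. □

## 4 An Algorithm for Finite Lattices

### 4.1 The responses

The algorithm plays both sides of the game. The responder uses two lemmas about a single factor, which are proved in Section 4.3.

**Lemma 6.** *For every $\mu\in\mathbb R_{\ge0}^{L_i}$ there are a chain from $0_i$ to $1_i$, with steps $e_1,\dots,e_k$, and numbers $\|\mu\|_1\ge t_1\ge\dots\ge t_k\ge0$ such that*
$$d_{e_j,g}\cdot\mu\ge t_j\,\Delta_{e_j}g\qquad(j\in[k])\tag{5}$$
*for every submodular $g:L_i\to\mathbb R$.*

**Lemma 7.** *Given a submodular $g:L_i\to\Gamma$ and a step $e$, one can find at most $|L_i|$ submodular functions $g_s:L_i\to\mathbb Z$ and positive coefficients $\theta_s\in\Gamma_{\mathbb Q}$ with*
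$$d_{e,g}\ge\sum_s\theta_s\,d_{e,g_s}\ \text{ pointwise},\qquad\Delta_eg=\sum_s\theta_s\,\Delta_eg_s.$$
*The computation is fully combinatorial. Its number of steps and the bit lengths of its integers are polynomial in $|L_i|$.*

The sites are disjoint copies of the sets $L_i$ and of the sets $L_i\times L_k$ for $i<k$. A point $x\in L$ determines the choice $\xi_x$ that selects $x_i$ and $(x_i,x_k)$ in these sites. There is one test for each ordered pair $(e,e')$ of steps. Its site is $L_i$ if both steps belong to $L_i$, and the product of their two factors otherwise. Thus $H\le m^2$ and $T\le m^4$.

For each $i$ we keep a pool $\mathcal G_i$ of integer-valued submodular functions on $L_i$, initially empty. For a step $e$ of $L_i$, each $g\in\mathcal G_i$ gives one of the following:

- a **rising function** $d_{e,g}/\Delta_eg$ of $e$, if $\Delta_eg>0$;
- a **falling function** $d_{e,g}/\Delta_eg$ of $e$, if $\Delta_eg<0$;
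- a **level function** $d_{e,g}$ of $e$, if $\Delta_eg=0$.

Only two types of forms will ever be assigned to tests.

- **(F1)** To $(e,e')$: a difference $p-p'$, where $p$ is a rising function of $e$ and $p'$ is a falling function of $e'$. Each is evaluated at the coordinate of its own factor. We store $p$ and $p'$ along with the form.
- **(F2)** To $(e,e)$: a rising function of $e$, a level function of $e$, or $1-p'$ for a falling function $p'$ of $e$.

**Choosing chains.** Given the announcement $u$, let $\mu$ be its restriction to the site $L_i$. We find a chain $\mathcal C_i$ and numbers $t_j$ as in Lemma 6, requiring (5) only for $g\in\mathcal G_i$.

This is a dynamic program. For each step $e$, the numbers $t\in[0,\|\mu\|_1]$ that satisfy (5) for all $g\in\mathcal G_i$ form a closed interval $I(e)$, possibly empty. Set $\tau(0_i)=\|\mu\|_1$. Let $\tau(b)$ be the largest $t$ such that $t\in I((a,b))$ and $t\le\tau(a)$ for some $a<b$, or $-\infty$ if there is none. Lemma 6 guarantees $\tau(1_i)\ge0$, and backtracking gives $\mathcal C_i$.

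**Claim 8.** *If $e,e'$ are steps of $\mathcal C_i$, and $e$ equals or precedes $e'$, then the test $(e,e')$ is open.*

*Proof.* Let $t\ge t'$ be the numbers of $e$ and $e'$. By (5), $p\cdot\mu\ge t\ge0$ for every rising function $p$ of $e$. Likewise $p'\cdot\mu\le t'\le\|\mu\|_1$ for every falling function $p'$ of $e'$. Level functions of $e$ have nonnegative product with $\mu$. This covers all recorded forms of types (F1) and (F2). □

Build a digraph $G$ whose vertices are the steps of $\mathcal C_1,\dots,\mathcal C_n$. A **chain arc** leads from each step to its successor in its chain. For steps in different factors, there is a **cross arc** $e\to e'$ if the test $(e',e)$ is closed.

**Response to a cycle.** Suppose $G$ has a directed cycle. The cycle contains cross arcs. For each of its cross arcs $e\to e'$, return the negative of the witness of $(e',e)$. This is a falling function of $e$ minus a rising function $p$ of $e'$.

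From $e'$ the cycle follows zero or more chain arcs to the tail $e''$ of the next cross arc. The witness for that arc supplies a falling function $p''$ of $e''$. Return also $p-p''$, assigned to the test $(e',e'')$, which is open by Claim 8. Give all these forms the coefficient $1\in\mathbb Q$.

Each rising or falling function used enters once with each sign, so the sum of the terms is $0$ at every $\xi_x$. Since a witness is used, the response is sound for every $\xi_x$.

**Response to a schedule.** If $G$ is acyclic, a topological order of $G$ is a schedule $e_1,\dots,e_J$. Every test $(e_j,e_k)$ with $j\le k$ is open, by Claim 8 and the definition of cross arcs.

Evaluate the line functions $g_j$, and let $\hat x$ be the best point evaluated in the whole run so far. Apply Lemma 7 to each pair $(g_j,e_j)$, and add the resulting functions $g_{js}$ to the pools. Proposition 3 gives
$$f(x)-f(\hat x)\ge\bigl(f(\mathbf 0)-f(\hat x)\bigr)+\sum_j\sum_s\theta_{js}\,d_{e_j,g_{js}}(x_{i_j})\qquad(x\in L).\tag{6}$$

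Each summand of the double sum is of one of three kinds:

- $\alpha p$, with $p$ rising and $\alpha=\theta_{js}\Delta_{e_j}g_{js}>0$, which we call a **supply** of size $\alpha$ at time $j$;
- $-\beta p'$, with $p'$ falling and $\beta=-\theta_{js}\Delta_{e_j}g_{js}>0$, which we call a **demand** of size $\beta$ at time $j$;
- a positive multiple of a level function.

Regard the constant $f(\mathbf 0)-f(\hat x)$ as a supply at time $0$, with function $1$. Total supply minus total demand up to time $j$ equals $f(y^j)-f(\hat x)\ge0$. We can therefore meet the demands in order, using supplies of the same or earlier times, so that each transfer exhausts a supply or a demand.

A transfer of size $\theta$ from time $j\ge1$ to time $k$ gives the term $\theta(p-p')$, assigned to $(e_j,e_k)$. A transfer from time $0$ gives $\theta(1-p')$, assigned to $(e_k,e_k)$. Unused supplies and level terms of time $j\ge1$ are assigned to $(e_j,e_j)$. The unused part of the constant is nonnegative, and we discard it.

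These terms are the response. Their sum at $\xi_x$ is at most the right-hand side of (6). Hence the response is sound for $\xi_x$ whenever $f(x)<f(\hat x)$.

### 4.2 The algorithm and its correctness

**Algorithm 1.**

1. Set $\hat x=\mathbf 0$. Start with empty pools and records.
2. Until the player of Theorem 4 stops:
   - obtain $u$ and the witnesses from the player;
   - compute $\mathcal C_1,\dots,\mathcal C_n$ and $G$;
   - give the response to a cycle if $G$ has one, and the response to a schedule otherwise.
3. Return $\hat x$.

*Proof of Theorem 1.* Suppose some $x$ has a smaller value than the returned point. The value $f(\hat x)$ never increases, so every response was sound for $\xi_x$. This contradicts Theorem 4.

There are $O(T^4H^{13})$ rounds, each with at most $m^2$ evaluations and polynomially many terms. Every pool function comes directly from Lemma 7, so all forms have polynomial encoding length. The coefficients of a response are computed from $f(\hat x)$ and the values obtained in that round, so bit lengths do not accumulate between rounds. All operations are of the kind allowed in Section 2. □

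### 4.3 Proofs of Lemmas 6 and 7

#### 4.3.1 Proof of Lemma 6

For modular lattices the lemma follows from [16, Lemmas 3.2 and 3.4], where the numbers $t_j$ are slopes with respect to the rank function. In general we replace the rank function by the family of all monotone submodular functions.

The case $\mu=0$ is trivial. By scaling, assume that $\mu$ is the distribution of a random element $X$ of $L_i$. For a real function $g$ on an interval $[a,b]$ define
$$V_g(a,b)=\max_{a=y_0\le\dots\le y_k=b}\ \sum_{j=1}^k\Bigl(\mathbb E\,g\bigl((X\wedge y_j)\vee y_{j-1}\bigr)-g(y_{j-1})\Bigr).$$
Repeated elements contribute zero, so the maximum exists. As a function of $g$, this quantity is subadditive, positively homogeneous, and zero on constants. Concatenating chains gives
$$V_g(a,b)\ge V_g(a,c)+V_g(c,b)\qquad(a\le c\le b).\tag{7}$$
If $g$ is submodular on $L_i$ and $e=(a,b)$, then (1) and telescoping give
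$$d_{e,g}\cdot\mu\ge V_g(a,b).\tag{8}$$

Call $[a,b]$ **$t$-fast** if $V_g(a,b)\ge t(g(b)-g(a))$ for every nondecreasing submodular $g$ on $[a,b]$. Call it **$t$-slow** if the same inequality holds for every nonincreasing submodular $g$. One-element intervals have both properties. By (7), if $[a,c]$ and $[c,b]$ are both $t$-fast, or both $t$-slow, then so is $[a,b]$.

**Claim 9.** *Let $c$ minimize a submodular function $g$ on $[a,b]$. If $[a,b]$ is $t$-slow, then $V_g(a,c)\ge t(g(c)-g(a))$. If $[a,b]$ is $t$-fast, then $V_g(c,b)\ge t(g(b)-g(c))$.*

*Proof.* Put $g^-(y)=\min\{g(z):a\le z\le y\}$. This function is nonincreasing. It is submodular, as one sees by taking the meet and join of two minimizers.

Submodularity and the choice of $c$ give $g(z\wedge c)\le g(z)$. Hence $g^-(y)$ is attained in $[a,y\wedge c]$. Let $\phi(y)$ be the greatest minimizer of $g$ in that interval. For $y\le y'$ we have $g(\phi(y)\wedge\phi(y'))\ge g(\phi(y))$. Thus $g(\phi(y)\vee\phi(y'))\le g(\phi(y'))$, which forces $\phi(y)\le\phi(y')$. So $\phi$ maps a chain from $a$ to $b$ to a chain from $a$ to $c$.

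For $y\le y'$ we have $g(\phi(y))=g^-(y)$ and
$$g\bigl((X\wedge\phi(y'))\vee\phi(y)\bigr)\ge g^-\bigl((X\wedge y')\vee y\bigr),$$
because the argument on the left lies between $a$ and the argument on the right. Therefore $V_g(a,c)\ge V_{g^-}(a,b)$. Since $g^-(a)=g(a)$ and $g^-(b)=g(c)$, the first assertion follows.

For the second, use the nondecreasing submodular function $g^+(y)=\min\{g(z):y\le z\le b\}$, and let $\phi(y)$ be the least minimizer of $g$ in $[y\vee c,b]$. Again $\phi$ is order preserving and $g(\phi(y))=g^+(y)$. Now $(X\wedge\phi(y'))\vee\phi(y)$ lies between $(X\wedge y')\vee y$ and $b$. Hence $V_g(c,b)\ge V_{g^+}(a,b)$, with $g^+(a)=g(c)$ and $g^+(b)=g(b)$. □

**Claim 10.** *For every $t$ and every $a\le b$, there is $c\in[a,b]$ such that $[a,c]$ is $t$-fast and $[c,b]$ is $t$-slow.*

*Proof.* We use induction on the size of $[a,b]$. If $[a,c]$ is $t$-fast for some $a<c<b$, apply the induction hypothesis to $[c,b]$ and concatenate. The case in which $[c,b]$ is $t$-slow for some $a<c<b$ is symmetric.

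Assume that neither case occurs. The induction hypothesis then shows that $[a,c]$ is $t$-slow and $[c,b]$ is $t$-fast for every $a<c<b$.

Let $g$ be submodular on $[a,b]$ with $g(a)=g(b)$. We show that $V_g(a,b)\ge0$. If $a$ minimizes $g$, use the chain with one step. Otherwise a minimizer $c$ satisfies $a<c<b$. Apply Claim 9 to $[a,c]$ and to $[c,b]$. With (7) this gives
$$V_g(a,b)\ge t(g(c)-g(a))+t(g(b)-g(c))=0.$$

Suppose $[a,b]$ is neither $t$-fast nor $t$-slow. The violating functions are nonconstant. After scaling, we obtain submodular $g,g'$ with
$$g(b)-g(a)=1,\quad g'(b)-g'(a)=-1,\quad V_g(a,b)<t,\quad V_{g'}(a,b)<-t.$$
Subadditivity gives $V_{g+g'}(a,b)<0$, contrary to the previous paragraph. So we may take $c=b$ or $c=a$. □

*Proof of Lemma 6.* An interval $[a,b]$ with $a<b$ is $0$-fast. It is not $t$-fast for any $t>1$: the indicator $g$ of $y\ne a$ is nondecreasing and submodular, and $V_g(a,b)\le1$. The set of $t$ for which an interval is $t$-fast is closed.

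Start with $c_0=0_i$. While $c_{j-1}\ne1_i$, let $t_j\in[0,1]$ be the largest $t$ for which some interval $[c_{j-1},c]$ with $c>c_{j-1}$ is $t$-fast. Let $c_j$ be such an element $c$, and put $e_j=(c_{j-1},c_j)$. Among the possible elements, take $c_j$ maximal.

If $t_{j+1}\ge t_j$, then $[c_{j-1},c_{j+1}]$ would be $t_j$-fast, contrary to maximality. Hence the numbers $t_j$ decrease.

For $t>t_j$, the element given by Claim 10 for $[c_{j-1},c_j]$ must be $c_{j-1}$. Thus this interval is $t$-slow for all $t>t_j$, and so it is $t_j$-slow. It is also $t_j$-fast. For any submodular $g$, Claim 9 and (7) now give $V_g(c_{j-1},c_j)\ge t_j\Delta_{e_j}g$. Inequality (8) completes the proof. □

#### 4.3.2 Proof of Lemma 7

*Modular lattices.* Let $\rho$ be the rank function of $L_i$, so that $\rho(v)+\rho(v')=\rho(v\wedge v')+\rho(v\vee v')$. Let $e=(a,b)$. We use successive minimum ratios, as in the proof of [16, Lemma 3.3].

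Starting from $y_0=a$, choose $y_j$ to minimize
$$\frac{g(y)-g(y_{j-1})}{\rho(y)-\rho(y_{j-1})}\qquad(y_{j-1}<y\le b),$$
and call the minimum $s_j$. Stop when $y_k=b$. Since $y_{j+1}$ was a candidate at stage $j$, we have $s_j\le s_{j+1}$. By (1), the choice of $s_j$, and the rank identity,
$$g(v\wedge y_j)-g(v\wedge y_{j-1})\ge s_j\bigl(\rho(v\wedge y_j)-\rho(v\wedge y_{j-1})\bigr),$$
with equality at $v=1_i$.

The function $\rho_j(v)=\rho(v\vee y_j)$ is submodular, and the rank identity gives $d_{e,\rho_j}(v)=\rho(v\wedge b)-\rho(v\wedge y_j)$. Summation by parts yields
$$d_{e,g}\ge s_1\,d_{e,\rho}+\sum_{j=1}^{k-1}(s_{j+1}-s_j)\,d_{e,\rho_j}.$$
Equality at $v=1_i$ is the required identity for $\Delta_e$. If $s_1<0$, use $-\rho$ with coefficient $-s_1$. Omit zero coefficients.

*General lattices.* We write $g$ itself as a positive combination of integer-valued submodular functions, by Carathéodory's procedure. Let $M$ be the $\{0,\pm1\}$-matrix of the submodular inequalities of $L_i$, so that $Mg\ge0$.

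Suppose $(Mg)_r>0$ for some row $r$. Put $g'=g$, and let $M_0$ always denote the submatrix of rows that vanish on the current $g'$. Suppose there is an integer vector $v$ with $M_0v=0$, $(Mv)_r=0$ and $Mv\ne0$. Choose its sign so that $Mv$ has a positive entry, and subtract from $g'$ the largest multiple of $v$ that keeps $Mg'\ge0$. This increases the rank of $M_0$ and leaves $(Mg')_r$ unchanged. Repeat until no such $v$ exists.

At that point, the $r$-th coordinate is injective on $M(\ker M_0)$. Since $M_0g'=0$ and $(Mg')_r>0$, this space has dimension one. Choose an integer vector $g_1\in\ker M_0$ with $(Mg_1)_r>0$. Then $Mg'$ is a positive multiple of $Mg_1$. Hence $g_1$ is submodular, and $Mg_1$ vanishes wherever $Mg$ does.

Subtract from $g$ the largest multiple $\theta_1g_1$ that keeps $Mg\ge0$. We have $\theta_1>0$, and the rank of the rows vanishing on $g$ increases. After at most $\operatorname{rank}M$ such subtractions, $Mg=0$. Expand the remainder in an integer basis of $\ker M$, changing the signs of basis vectors to make the nonzero coefficients positive. In total at most $|L_i|$ functions are used.

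All integer vectors above come from Gaussian elimination on submatrices of $M$, so they have polynomial bit length. There are $O(|L_i|^2)$ updates, each a rational linear map of polynomial encoding length. Thus all denominators and coefficients have polynomial bit length. □

For diamonds, the modular construction gives coefficients in $\frac12\Gamma$, and rising and falling functions with values in $\{0,\frac12,1\}$. All forms, normalized or not, are then half-integral and bounded. Hence every auxiliary integer in Algorithm 1 is bounded by a polynomial in $m$, as stated in Section 1.

## 5 Diamonds of Arbitrary Size

Now let every $L_i$ be a diamond, possibly infinite, and let $f$ be rational-valued. We use finitely supported vectors indexed by $[n]$ together with the middle elements of all the diamonds.

In this section, $\xi_x$ denotes the sum of $\chi_i+\chi_{x_i}$ over those $i$ for which $x_i$ is a middle element. Thus $\|\xi_x\|^2\le2n$. For a middle element $a\in L_i$ put $\sigma_a=2\chi_a-\chi_i$. Then
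$$\sigma_a\cdot\xi_x=\begin{cases}1&\text{if }x_i=a,\\-1&\text{if }x_i\text{ is another middle element},\\0&\text{if }x_i\in\{0_i,1_i\}.\end{cases}$$

We use Schrijver's strongly polynomial algorithm [18] in the following form. Given a submodular set function $F$ on a ground set $E$, it returns a minimizer $Y$ and a convex combination $\beta=\sum_\pi\nu_\pi\beta^\pi$ of at most $|E|$ greedy vectors, together with their orderings $\pi$, such that
$$F(Y)-F(\emptyset)=\sum_{e\in E}\min\{0,\beta(e)\}.\tag{9}$$
Here $\beta^\pi(e)$ is the change in $F$ when $e$ is added to the set of its predecessors in $\pi$.

**Lemma 11.** *Let $I\subseteq[n]$, and let a middle element $a_i\in L_i$ be given for each $i\in I$. With one run of Schrijver's algorithm on at most $2n$ elements and $O(n^2)$ further oracle calls, one can find $y\in L$ and a vector*
$$z=\sum_{i\in I}\varepsilon_i\sigma_{a_i}-\sum_b\varepsilon_b\sigma_b\qquad(\varepsilon_i,\varepsilon_b\ge0)$$
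*such that $f(x)-f(y)\ge z\cdot\xi_x$ for every $x\in L$. The second sum contains at most $2n$ middle elements from each diamond outside $I$, and none from the others. The line oracle is called at most $2n$ times per diamond.*

*Proof.* Let $\mathcal C_i$ be the chain $0_i<a_i<1_i$ for $i\in I$, and $0_i<1_i$ otherwise. Let $E$ be the set of their steps, and let $P=\prod_i\mathcal C_i$, with rank function $\operatorname{rk}$. We first extend $f$ from $P$ to $2^E$ by a standard penalty.

For $Y\subseteq E$, let $c(Y)\in P$ have as its $i$-th coordinate the largest upper end of a step of $\mathcal C_i$ in $Y$, or $0_i$ if there is none. Choose $\Lambda\ge0$ so that no step decreases $f$ on $P$ by more than $\Lambda$. By submodularity it suffices to examine each step with all other coordinates at the top, which takes $O(n)$ evaluations. Define
$$F(Y)=f(c(Y))+\Lambda\bigl(\operatorname{rk}c(Y)-|Y|\bigr).$$
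The function $f+\Lambda\operatorname{rk}$ is nondecreasing and submodular on $P$. Also $c(Y\cup Y')=c(Y)\vee c(Y')$ and $c(Y\cap Y')\le c(Y)\wedge c(Y')$. Hence $F$ is submodular. Obtain $Y$ and $\beta$ as in (9), and put $y=c(Y)$. Then $f(y)\le F(Y)$.

Turn each ordering $\pi$ into a schedule: whenever $(a_i,1_i)$ precedes $(0_i,a_i)$, move the latter to just before the former. Let $\gamma^\pi(e)$ be the change in $f$ at step $e$ of this schedule. On a chain whose steps were not moved, $\gamma^\pi$ and $\beta^\pi$ agree. On any other chain they have the same sum, and $\gamma^\pi(0_i,a_i)\ge-\Lambda=\beta^\pi(0_i,a_i)$.

Put $\gamma=\sum_\pi\nu_\pi\gamma^\pi$. Let $\eta_i$ be the least partial sum of $\gamma$ along $\mathcal C_i$, including the empty sum. The comparison above and (9) give $f(y)\le f(\mathbf 0)+\sum_i\eta_i$. Averaging Proposition 3 over the schedules, we get
$$f(x)-f(y)\ge\sum_i\bigl(G_i(x_i)-\eta_i\bigr),$$
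where $G_i$ is the $\nu$-average of the sum of the right-hand sides of (1) over the steps of $\mathcal C_i$.

Let $i\in I$, and write $\alpha=\gamma(0_i,a_i)$ and $\alpha'=\gamma(a_i,1_i)$. The function $G_i$ equals $0$ at $0_i$, $\alpha$ at $a_i$, $\alpha'$ at the other middle elements, and $\alpha+\alpha'$ at $1_i$. Put $\varepsilon_i=\max\{0,\eta_i-\alpha'\}$. We have $\eta_i=\min\{0,\alpha,\alpha+\alpha'\}$, so $\alpha+\alpha'\ge2\eta_i$ and hence $\alpha-\eta_i\ge\varepsilon_i$. It follows that $G_i(x_i)-\eta_i\ge\varepsilon_i\,\sigma_{a_i}\cdot\xi_x$ in all four cases.

Let $i\notin I$. For each schedule $\pi$, apply the line oracle to the line function $g$ of the step $(0_i,1_i)$. If it returns $b$, put $\varepsilon=\frac12(g(0_i)+g(1_i))-g(b)$. By submodularity, every other middle element has value at least $\frac12(g(0_i)+g(1_i))+\varepsilon$. With $\rho$ the rank function of $L_i$, this gives
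$$g(x_i)-g(0_i)\ge\tfrac12\rho(x_i)\,\gamma^\pi(0_i,1_i)-\varepsilon\,\sigma_b\cdot\xi_x.$$
If the oracle returns nothing, the inequality holds without its last term. Average over $\pi$ and use $\frac12\rho(x_i)\gamma(0_i,1_i)\ge\eta_i$. □

We cannot keep an estimate for every middle element. Instead, one estimate represents all middle elements of a diamond that have not yet been singled out.

*Proof of Theorem 2.* Put $C=4n^2$, $B=17C$, $K=32Bn^3$ and $N=16K^2/n^2$. The algorithm returns the best point $y$ found by its calls to Lemma 11. For the analysis, suppose that some $x^*\in L$ is better than all these points, and put $\xi=\xi_{x^*}$.

*Estimates.* An estimate is a finitely supported vector $w$ with entries in $\{0,\dots,N\}$. It has a hypothesis about $x^*$, some prescribed entries, and a **budget**, initially $2nN^2$. It is discarded as soon as its budget is negative. Each diamond $L_i$ has a list $R_i$ of middle elements, initially empty, and estimates of two kinds.

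- Its **free** estimate starts at $N\chi_i$. The hypothesis is that $x_i^*$ is a middle element outside $R_i$. The prescribed entries are $w(i)=N$ and $w(a)=0$ for $a\in R_i$.
- A **pinned** estimate for $a$ is created when $a$ enters $R_i$. It starts at $N(\chi_i+\chi_a)$, and the hypothesis is $x^*_i=a$. Its entries at $i$ and at the middle elements of $L_i$ are prescribed to keep their initial values.

Whenever the free estimate of $L_i$ has $w(a)>N/4$ for a middle element $a\in L_i$, we add $a$ to $R_i$ and create its pinned estimate. We then set $w(a)=0$ and reduce the budget of the free estimate by $N^2/16$. This rule is applied until it no longer applies. Hence $|R_i|\le32n+1$, and $O(n^2)$ estimates are ever created. Moreover, every estimate $w$ of $L_i$ satisfies
$$|\sigma_a\cdot w|\ge N/2\quad\text{for all middle elements }a\in L_i.\tag{10}$$

We maintain the following invariant: if the hypothesis of $w$ is true, then $\|w-N\xi\|^2$ is at most its budget. This holds when $w$ is created. It is preserved when $a$ enters $R_i$, since the new hypothesis of the free estimate implies both the old one and $\xi(a)=0$.

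Call $i$ **live** if $L_i$ still has an estimate. If $x^*_i$ is a middle element, then some estimate of $L_i$ has a true hypothesis at all times. Such an estimate is not discarded, so $i$ stays live.

*One iteration.* Choose one estimate $w^i$ for each live $i$, and define
$$u(\lambda)=\sum_{i\text{ live}}\lambda_iw^i,\qquad\psi_i(u)=\max_a\sigma_a\cdot u,\qquad\Psi(\lambda)=\sum_{i\text{ live}}\max\{0,\psi_i(u(\lambda))\}.$$
Here $a$ ranges over the middle elements of $L_i$. Since $u\ge0$, the value $\psi_i(u)$ can be read from the support of $u$. The function $\Psi$ is convex and takes values in $[0,CBN]$ when all weights lie in $[0,2B]$.

Start at $\lambda=B\mathbf 1$. Suppose $|\psi_i(u)|<N/4$ for some live $i$. By (10), $\psi_i$ is at least $\psi_i(u)+N/2$ at one of the points $u\pm w^i$. The average of $\max\{0,\psi_i\}$ at these two points is therefore at least
$$\tfrac12\psi_i(u)+\tfrac N4\ge\max\{0,\psi_i(u)\}+\tfrac N8.$$
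By convexity of the other summands, (2) holds with all $\Psi_j=\Psi$, and we make a move. By Lemma 5, after $O(n^4)$ moves we have $|\psi_i(u)|\ge N/4$ for every live $i$.

Let $I$ be the set of live $i$ with $\psi_i(u)\ge N/4$, and let $a_i$ attain $\psi_i(u)$. Apply Lemma 11, and delete from $z$ the terms belonging to diamonds that are not live. These terms vanish at $\xi$, so
$$z\cdot\xi\le f(x^*)-f(y)<0.\tag{11}$$
Let $\kappa$ be the sum of the remaining coefficients $\varepsilon_i$ and $\varepsilon_b$. If $\kappa=0$, the algorithm stops. In that case (11) is impossible, so $x^*$ does not exist and the output is a minimizer.

Suppose $\kappa>0$. Each remaining vector $\sigma_{a_i}$ or $-\sigma_b$ has product at least $N/4$ with $u$. Thus $z\cdot u\ge\kappa N/4$, and some chosen estimate $w$ has $z\cdot w\ge\kappa N/(8Bn)$. The support of $z$ has at most $3n^2$ elements, and $\|z\|_1\le3\kappa$. For $r=\lfloor Kz/\kappa\rfloor$ we therefore have
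$$r\cdot\xi\le0,\qquad r\cdot w\ge\frac{KN}{8Bn}-3n^2N=n^2N,\qquad\|r\|^2\le(3K+3n^2)^2\le16K^2=n^2N.$$
Subtract $r$ from $w$, truncate to $[0,N]$, restore the prescribed entries, and reduce the budget by $n^2N$. If the hypothesis of $w$ is true, its prescribed entries agree with $N\xi$. So (3) shows that the invariant is preserved. Finally, apply the rule for enlarging the lists $R_i$.

*Running time.* The budgets allow $O(N/n)=O(n^7)$ updates per estimate, whether or not $x^*$ exists. Hence the algorithm stops after $O(n^9)$ iterations. Each iteration uses one run of Schrijver's algorithm and $O(n^2)$ further oracle calls. All supports have size $\mathrm{poly}(n)$, so the remaining work is also $\mathrm{poly}(n)$.

For a finite diamond, the line oracle is simulated with $|L_i|$ evaluations. By Lemma 11 this costs $O(nm)$ per iteration, and $O(n^{10}m)$ in total. □

## References

[1] S. Agmon, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954), 382–392.

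[2] T. Bang, A solution of the "plank problem", Proc. Amer. Math. Soc. 2 (1951), 990–993.

[3] S. Chubanov, A strongly polynomial algorithm for linear systems having a binary solution, Math. Program. 134 (2012), 533–570.

[4] D. Cohen, M. Cooper, P. Jeavons and A. Krokhin, Supermodular functions and the complexity of Max CSP, Discrete Appl. Math. 149 (2005), 53–72.

[5] D. Dadush, L.A. Végh and G. Zambelli, Geometric rescaling algorithms for submodular function minimization, arXiv:1707.05065.

[6] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach (1970), 69–87.

[7] S. Fujishige, T. Király, K. Makino, K. Takazawa and S. Tanigawa, Minimizing submodular functions on diamonds via generalized fractional matroid matchings, EGRES Technical Report TR-2014-14 (2014, revised 2017).

[8] M. Grötschel, L. Lovász and A. Schrijver, The ellipsoid method and its consequences in combinatorial optimization, Combinatorica 1 (1981), 169–197.

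[9] G. Harder and M.S. Narasimhan, On the cohomology groups of moduli spaces of vector bundles on curves, Math. Ann. 212 (1975), 215–248.

[10] S. Iwata, A fully combinatorial algorithm for submodular function minimization, J. Combin. Theory, Ser. B 84 (2002), 203–212.

[11] S. Iwata, L. Fleischer and S. Fujishige, A combinatorial strongly polynomial algorithm for minimizing submodular functions, J. ACM 48 (2001), 761–777.

[12] S. Iwata and J.B. Orlin, A simple combinatorial algorithm for submodular function minimization, in: Proc. 20th ACM-SIAM Symposium on Discrete Algorithms (2009), 1230–1237.

[13] N. Kamiyama, A fully combinatorial submodular function minimization algorithm with priority updates, arXiv:2612.42215.

[14] A. Krokhin and B. Larose, Maximizing supermodular functions on product lattices, with application to maximum constraint satisfaction, SIAM J. Discrete Math. 22 (2008), 312–328.

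[15] F. Kuivinen, On the complexity of submodular function minimisation on diamonds, Discrete Optimization 8 (2011), 459–477.

[16] R. Mizutani, A polynomial time algorithm for minimizing submodular functions on modular lattices, arXiv:2612.47210.

[17] T.S. Motzkin and I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954), 393–404.

[18] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, J. Combin. Theory, Ser. B 80 (2000), 346–355.

[19] J. Thapper and S. Živný, The complexity of finite-valued CSPs, J. ACM 63 (2016), 37:1–37:33.
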